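# Computing All-Marginals Accurately Without Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of computing All-Marginals on a decomposable circuit that is neither smooth nor structured. On a circuit with $m$ edges and $n$ variables, smoothing solves this task in time $O(mn)$. Subtraction gives a linear-time shortcut, but it can lose every digit in floating point and has no counterpart in max-product inference. This paper asks whether the quadratic cost can be avoided when exact subtraction is unavailable, and shows that it can. For arbitrary nonnegative weights, we compute all marginals of a deterministic and decomposable circuit to relative error $2^{-b}$ using $O(m\sqrt n\log m)$ operations at precision $b+O(\log m)$. We also compute all max-marginals of any decomposable circuit exactly within the same number of operations. On free binary decision diagrams both bounds improve to $O(m\log^2 m)$, although even locating the non-smooth gates of these diagrams needs nearly quadratic time under the Orthogonal Vectors hypothesis. Finally, we approximate the logarithms of all marginals of any deterministic and decomposable circuit in near-linear time.

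## 1 Introduction

A standard approach to exact inference compiles a graphical model or probabilistic program into a circuit (Chavira and Darwiche, 2008; Fierens et al., 2015). Backpropagation on the circuit then yields the marginals of all variables at once (Darwiche, 2003). The same two passes work in every semiring, so they also give max-marginals and many quantities used in learning (Maene and De Raedt, 2025).

Backpropagation returns these quantities when the circuit is *smooth*. Making a circuit smooth takes time $O(mn)$ in general (Darwiche, 2001). Shih, Van den Broeck, Beame and Amarilli (2019) gave two faster methods for *structured* circuits: a near-linear smoothing algorithm, and a linear-time All-Marginals algorithm that uses subtraction in place of smoothing. However, most model counters produce unstructured circuits. For those, Bryant (2025) proved that rescaling nonnegative weights gives the weighted count accurately in floating point, with no smoothing. That guarantee concerns the count alone.

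For marginals, subtraction still gives a linear-time algorithm on unstructured circuits (Section 3), but it is numerically unsafe. Take the circuit $g_1$ for $x\vee(y_1\wedge\dots\wedge y_k)$ defined by

$$g_i=(y_i\otimes g_{i+1})\oplus(\neg y_i\otimes x),\qquad g_{k+1}=\text{true},$$

with all literal weights $1/2$. The marginal of $\neg x$ comes from the one path that never tests $x$. Subtraction computes the weight of this path as the total weight minus the weight of the paths that test $x$:

$$\left(\tfrac12+2^{-k-1}\right)-\left(\tfrac12-2^{-k-1}\right).$$

For $k=60$, double precision returns zero, so a possible event is declared impossible. The range increments of Shih et al. cancel in the same way on this circuit. Carrying $\Theta(n)$ bits repairs the answer but brings back the factor $n$. When $\oplus$ is a maximum, there is no subtraction to begin with.

This raises a question that, to our knowledge, has not been studied: *without exact subtraction, can All-Marginals be computed faster than by smoothing?* We know of no earlier algorithm for unstructured circuits that improves on $O(mn)$ by a polynomial factor.

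The first result (Section 4) is a deterministic algorithm with running time $O(m\sqrt n\log m)$, for both accurate marginals and exact max-marginals (Theorem 4.8). It rests on a structural fact (Theorem 4.4). The total weight of the certificates that miss a variable can be written as a well-conditioned signed sum over a list of at most $2m$ certificates. One list serves all variables, and it can be found in linear time.

The second result (Section 5) shows that a fast algorithm cannot begin, as the standard smoothing algorithm does, by finding the missing variables under each gate. That step alone is as hard as Orthogonal Vectors (Proposition 5.1).

The third result (Section 6) gives near-linear time on all circuits for coarser answers. We find the zero marginals in linear time (Theorem 6.2) and approximate the logarithms of all marginals in near-linear time (Theorem 6.3).

The fourth result (Section 7) gives full accuracy in near-linear time on read-once branching programs, with no assumption on the variable order (Theorem 7.1).

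**Table 1:** Results for circuits that need not be smooth or structured. Smoothing takes $O(mn)$ operations in every row.

| Task | Circuits | Complexity |
|---|---|---|
| Marginals, relative error $2^{-b}$ | deterministic, decomposable | $O(m\sqrt n\log m)^*$ |
| Max-marginals, exact | decomposable | $O(m\sqrt n\log m)$ |
| Either of the above | branching programs in the same class | $O(m\log^2 m)^*$ |
| $1+\log_2(1/\text{marginal})$, within $1\pm\varepsilon$ | deterministic, decomposable | $\tilde O(m/\varepsilon)$ |
| Which marginals are zero | decomposable | $O(m)$ |

$^*$ Floating-point operations use $b+O(\log m)$ bits of precision.

## 2 Background

We follow the notation of Shih et al. (2019).

**Definition 2.1.** A **circuit** on a set $\mathbf X$ of variables is a rooted directed acyclic graph with literals at the leaves and with disjunctions ($\oplus$-gates) and conjunctions ($\otimes$-gates) inside. We write $vars_g$ for the set of variables occurring at or below $g$. An edge $e=(u,v)$ from a $\oplus$-gate $u$ to a child $v$ is a **$\oplus$-edge**.

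**Definition 2.2.** A circuit is **decomposable** if the children of each $\otimes$-gate have disjoint variable sets. It is **deterministic** if no assignment satisfies two children of a $\oplus$-gate. A $\oplus$-gate is **smooth** if its children have equal variable sets, and a circuit is smooth if all its $\oplus$-gates are.

**Definition 2.3.** A **branching program** is a decomposable circuit in which every $\otimes$-gate has two children, at least one of them a literal.

Branching programs include free binary decision diagrams and their nondeterministic versions.

All circuits below are decomposable, with $n=|\mathbf X|$ variables and $m\ge n$ edges. In linear time we propagate constants, delete unreachable gates and make every $\otimes$-gate binary. We ignore the trivial case where the whole circuit becomes a constant. We also add a new root, a $\oplus$-gate with a single edge $e_0$ to the old root, and declare its variable set to be $\mathbf X$.

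**Definition 2.4.** A **certificate at $g$** is a tree obtained by starting at $g$ and following one edge out of each $\oplus$-gate and both edges out of each $\otimes$-gate. A **certificate** is a certificate at the root. It **misses** $x$ if neither $x$ nor $\neg x$ is one of its leaves. A **context** of $g$ is what remains of a certificate through $g$ after everything below $g$ is deleted.

Every gate has a nonempty variable set, so by decomposability no gate or variable occurs twice in a certificate. Any context of $g$ combines with any certificate at $g$ into a certificate. An assignment is a model exactly when it contains the leaves of some certificate, and this certificate is unique if the circuit is deterministic.

## 3 All-Marginals

Let $w$ give each literal a nonnegative weight. The All-Marginals task is to compute, for every literal $\ell$,

$$Z_\ell=\bigoplus_{\text{models }\mathbf x\ni\ell}\ \prod_{\ell'\in\mathbf x\setminus\{\ell\}}w(\ell').$$

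We treat two versions together.

- In the **sum version**, $\oplus$ is addition and the circuit is deterministic. If $Z$ is the weighted model count, then $Z_\ell=\partial Z/\partial w(\ell)$, and the marginal probability is $\Pr(\ell)=w(\ell)Z_\ell/Z$ when $Z>0$.
- In the **max version**, $\oplus$ is the maximum and determinism is not required. Then $w(\ell)Z_\ell$ is the weight of the best model containing $\ell$.

Running times count operations on weights and on $O(\log m)$-bit integers. In the max version, weights are multiplied, divided and compared exactly, which amounts to adding, subtracting and comparing costs.

In the sum version, weights are floating-point numbers with $p$ bits of precision. Every arithmetic operation has relative error at most $2^{-p}$ (Higham, 2002). Like Bryant (2025), we assume that the exponent field is wide enough to exclude overflow and underflow.

**Normalization.** Put $s_x=w(x)\oplus w(\neg x)$. If some $s_x$ is zero, then $Z_\ell=0$ for the literals of all other variables. The two remaining outputs do not depend on the weights of $x$, which we may therefore reset to $1$.

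So assume that every $s_x$ is positive, and divide both weights of $x$ by $s_x$ (cf. Kimmig et al., 2017). This divides $Z_x$ and $Z_{\neg x}$ by $(\prod_y s_y)/s_x$, a factor that we restore at the end. From now on, $w(x)\oplus w(\neg x)=1$.

**Definition 3.1.** The weight $w(C)$ of a certificate is the product of the weights of its leaves. The **flow** of a $\oplus$-edge $e$ and the **missing mass** of a variable $x$ are

$$\varphi(e)=\bigoplus_{C\ni e}w(C),\qquad \mu_x=\bigoplus_{C\text{ misses }x}w(C).$$

We write $D_\ell$ for the $\oplus$-sum, over certificates containing $\ell$, of the product of the weights of their other leaves.

Backpropagation computes all $\varphi(e)$ and $D_\ell$ in time $O(m)$, using only $\oplus$ and multiplication. A model containing a literal $\ell$ of $x$ extends a certificate that either contains $\ell$ or misses $x$. Any other missed variable contributes a factor $1$. Hence

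$$Z_\ell=D_\ell\oplus\mu_x. \tag{1}$$

The whole difficulty therefore lies in the missing masses. In the sum version we have the elementary identity

$$\mu_x=Z-w(x)D_x-w(\neg x)D_{\neg x}. \tag{2}$$

This is the linear-time method whose failure we saw in the introduction.

## 4 Marginalization Algorithm

We first replace the exponentially many certificates by a short list, and then process the list for all variables together.

**Widest Certificates.** Given scores $\sigma$ on the $\oplus$-edges, the **$\sigma$-width** of a certificate or context is the least score of its $\oplus$-edges, or $\infty$ if it has none. The first lemma says that a certificate of large $\varphi$-width can only miss variables of large missing mass.

**Lemma 4.1.** *If a certificate $C$ misses $x$, then $C$ has a $\oplus$-edge $e$ such that every certificate through $e$ misses $x$. In particular, the $\varphi$-width of $C$ is at most $\mu_x$.*

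*Proof.* Walk down $C$ from the root, staying among gates whose variable set contains $x$. The walk can always continue at a $\otimes$-gate. It cannot reach a leaf, because $C$ misses $x$. So it stops at a $\oplus$-edge $e=(u,v)$ with $x\in vars_u\setminus vars_v$.

No certificate at $v$ contains $x$. No context of $u$ contains $x$ either: at each $\otimes$-gate on the path to $u$, the child on the path has $x$ in its variable set, so the other child does not. Thus every certificate through $e$ misses $x$, and $\varphi(e)\le\mu_x$. ∎

**Lemma 4.2.** *Every $\oplus$-edge $e$ lies in a certificate of $\varphi$-width at least $\varphi(e)$ in the max version, and at least $\varphi(e)/m$ in the sum version.*

*Proof.* In the max version, take a heaviest certificate through $e$. In the sum version, we may assume $\varphi(e)>0$. There are at most $m$ edges of flow below $\varphi(e)/m$, so the certificates that use one of them have total weight below $\varphi(e)$. Some certificate through $e$ therefore uses none. ∎

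We represent the variable sets of many certificates at once by a **union circuit**. Its inputs are the empty set and singletons from $\mathbf X$, and each of its gates is the union of two *disjoint* earlier sets.

**Lemma 4.3.** *Given scores $\sigma$, we can choose in time $O(m)$ a $\sigma$-widest certificate $T(g)$ at every gate $g$ and a $\sigma$-widest context $S(g)$ of every gate. The variable sets of their leaves are computed by one union circuit of size $O(m)$. Moreover, each $T(g)$ is built from the certificates $T(\cdot)$ at the children it uses.*

*Proof.* Define $T$ bottom-up. At a leaf, take the leaf. At a $\otimes$-gate, join the certificates of the two children. At a $\oplus$-gate $u$, take the edge $(u,v)$ for which $(u,v)$ followed by $T(v)$ is widest, and call it the *preferred edge* of $u$.

Define $S$ top-down, starting from the empty context at the root. A $\oplus$-parent $u$ of $g$ offers $S(u)$ extended by $(u,g)$. A $\otimes$-parent $u$ with other child $g'$ offers $S(u)$ extended by $T(g')$. Take the widest offer.

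The width of a combination is the minimum width of its parts, and the parts can be chosen independently. So these choices are optimal by induction. Each variable set is a singleton, empty, an earlier set, or the union of two earlier sets. In the last case the two sets come from different parts of one certificate, so they are disjoint. ∎

For a $\oplus$-edge $e=(u,v)$, let $C_e$ be the certificate made of $S(u)$, $e$ and $T(v)$. It is a $\sigma$-widest certificate through $e$. Let $e^*$ be the preferred edge of $u$. Then $C_{e^*}$ consists of $S(u)$ and $T(u)$, so it is at least as wide as $C_e$.

**Theorem 4.4.**

*(a) In the max version with $\sigma=\varphi$, we have $\mu_x=\max\{\varphi(e): C_e\text{ misses }x\}$, where $\max\emptyset=0$.*

*(b) In the sum version, suppose $\varphi/\sqrt2\le\sigma\le\sqrt2\,\varphi$. List the pair $(\varphi(e_0),C_{e_0})$ and, for every other $\oplus$-edge $e$, the pairs $(\varphi(e),C_e)$ and $(-\varphi(e),C_{e^*})$. Write this list as $(a_i,A_i)_{i\le r}$ with $r\le 2m$, where $A_i$ is the set of variables at the leaves of the $i$-th certificate. Then for every $x$,*

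$$\mu_x=\sum_{i:\,x\notin A_i}a_i,\qquad\text{and}\qquad |a_i|\le 2m\,\mu_x\ \text{ whenever }x\notin A_i. \tag{3}$$

*Proof.* (a) By Lemma 4.2, $C_e$ has width at least $\varphi(e)$. If it misses $x$, Lemma 4.1 gives $\varphi(e)\le\mu_x$. Conversely, apply Lemma 4.1 to a heaviest certificate missing $x$, if there is one. The resulting edge $e$ has $\varphi(e)\ge\mu_x$, and $C_e$ misses $x$.

(b) Write $\mathbf 1_C\in\{0,1\}^{\mathbf X}$ for the indicator of the variables at the leaves of $C$. Every certificate $C$ at a gate $g$ satisfies

$$\mathbf 1_C=\mathbf 1_{T(g)}+\sum_{\oplus\text{-edges }(u,v)\in C}\big(\mathbf 1_{T(v)}-\mathbf 1_{T(u)}\big).$$

This follows by induction. It is trivial at a leaf, and both sides add at a $\otimes$-gate. At a $\oplus$-gate $g$, the term of the first edge $(g,v)$ turns $\mathbf 1_{T(g)}$ into $\mathbf 1_{T(v)}$.

For $e=(u,v)$ we have $\mathbf 1_{T(v)}-\mathbf 1_{T(u)}=\mathbf 1_{C_e}-\mathbf 1_{C_{e^*}}$. Let $\chi_C=1-\mathbf 1_C$ indicate the missed variables. Taking $g$ to be the root gives

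$$\chi_C=\chi_{C_{e_0}}+\sum_{\oplus\text{-edges }e\in C}\big(\chi_{C_e}-\chi_{C_{e^*}}\big),$$

where the term for $e_0$ vanishes. Multiplying by $w(C)$ and summing over all certificates $C$ proves the identity in (3).

By Lemma 4.2, some certificate through $e$ has $\sigma$-width at least $\varphi(e)/(\sqrt2\,m)$. The same then holds for $C_e$ and $C_{e^*}$, so both have $\varphi$-width at least $\varphi(e)/(2m)$. If either misses $x$, Lemma 4.1 gives $\varphi(e)\le2m\mu_x$. ∎

The telescoping identity is a certificate version of the sidetrack representation of paths (Eppstein, 1998). Using one candidate per edge in part (a) resembles the classical replacement-paths method (Malik et al., 1989). The main new ingredient is the inequality in (3), which comes from choosing certificates by width.

**First Misses.** Evaluating (3) separately for each variable would still take time $O(mn)$. The union circuit describes the sets that *contain* $x$, whereas (3) sums over those that do not. We will pass from one to the other by a subtraction, after discarding the terms that would make it unsafe.

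**Definition 4.5.** For a list of sets $A_1,\dots,A_r$, the **first miss** $f(x)$ is the least $i$ with $x\notin A_i$, or $r+1$ if there is none. A **block decomposition** of the list is a family of sets, called blocks, together with an expression of each $A_i$ as a disjoint union of blocks. Its size is the total cardinality of the blocks plus the total length of the expressions.

Sort the list of Theorem 4.4(b) by decreasing $|a_i|$. Then

$$\mu_x=\sum_{i\ge f(x)}a_i\ -\sum_{i\ge f(x),\ x\in A_i}a_i. \tag{4}$$

Every term in (4) has absolute value at most $|a_{f(x)}|\le 2m\mu_x$. So this subtraction loses only $O(\log m)$ bits, however small $\mu_x$ is.

It remains to find $f$ and evaluate (4). A block decomposition is a depth-two SUM circuit in the terminology of Jukna and Sergeev (2013). We build and use one by the standard techniques of square-root decomposition and parallel binary search.

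**Lemma 4.6.** *Any list of $r$ gates of a union circuit of size $N$ has a block decomposition of size $O((N+r)\sqrt n)$, computable within the same time.*

*Proof.* Let $t=\lceil\sqrt n\rceil$. We write every gate as a disjoint union of *full* blocks, each with more than $t$ elements, and one *remainder* block with at most $t$ elements. An input is its own remainder.

At a union gate, concatenate the two lists of full blocks and merge the two remainders into one new block, which has at most $2t$ elements. If the new block has more than $t$ elements, declare it full and use the empty remainder. Otherwise it is the remainder.

Each gate creates one block of cardinality $O(t)$. By disjointness, it has at most $n/t\le t$ full blocks. ∎

**Lemma 4.7.** *Suppose we have a block decomposition of size $W$, numbers $c_1,\dots,c_r$, and a threshold $\theta_x$ for each variable. Then all the sums $\sum_{i\le\theta_x,\,x\in A_i}c_i$ can be computed in time $O(W+r+n)$, each by adding up only its own terms. The same holds for $i\ge\theta_x$. Consequently, all first misses can be computed in time $O((W+r+n)\log (r+1))$.*

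*Proof.* Keep an accumulator for each block, and sweep through $i=1,\dots,r$. At step $i$, add $c_i$ to the accumulator of each block of $A_i$. Then, for every $x$ with $\theta_x=i$, add up the accumulators of the blocks containing $x$.

If $x\in A_j$, exactly one block of $A_j$ contains $x$, and otherwise none does. So the result is a sum of exactly the required terms. Each expression and each element of each block is visited at most once. For $i\ge\theta_x$, sweep backwards.

With all $c_i=1$, we have $f(x)\le\theta_x$ exactly when the forward sum for $x$ is less than $\theta_x$. One sweep therefore performs a step of binary search for every variable. ∎

**Algorithm 1:** accurate-marginals$(g,w)$, sum version

1. Normalize $w$, and compute all $D_\ell$ and $\varphi(e)$ by backpropagation.
2. Using the computed flows as scores, build the list $(a_i,A_i)$ and sort it by decreasing computed $|a_i|$.
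3. Build a block decomposition of the list.
4. Find every $f(x)$ by binary search with integer sweeps.
5. Evaluate (4) using suffix sums and one backward sweep.
6. Return $D_\ell+\mu_x$ for each literal $\ell$ of each variable $x$, and undo the normalization.

In the max version, we sort the certificates $C_e$ by decreasing flow. By Theorem 4.4(a), $\mu_x$ is then the flow at position $f(x)$, or zero if there is no miss.

**Theorem 4.8.** *For arbitrary nonnegative weights, All-Marginals can be solved deterministically in time $O(m\sqrt n\log m)$:*

- *exactly in the max version, on every decomposable circuit;*
- *with relative error at most $2^{-b}$ in every output of the sum version, on every deterministic and decomposable circuit, using precision $p=b+3\log_2m+O(1)$.*

Steps 1, 2 and 6 take time $O(m\log m)$, and Lemmas 4.6 and 4.7 bound the rest. The rounding analysis is in Appendix A. The required precision does not depend on the range of the weights or on how small the marginals are.

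## 5 Lower Bounds

Algorithm 1 never computes the sets $vars_g$. These sets are built by overlapping unions, whereas the variable sets of certificates are built by disjoint ones. The next proposition shows that the distinction matters. Its proof, in Appendix B, adapts the known hardness argument for counting reachable vertices (Borassi, 2016).

**Proposition 5.1.** *Suppose that the non-smooth $\oplus$-gates of a deterministic branching program can be listed in time $O(m^{2-\delta})$, with $0<\delta\le1$. Then Orthogonal Vectors on $N$ vectors of dimension $d$ can be solved in time $O((Nd)^{2-\delta})$.*

Such an algorithm would refute the Orthogonal Vectors hypothesis, and with it the Strong Exponential Time Hypothesis (Williams, 2005).

We do not know whether the factor $\sqrt n$ in Theorem 4.8 is necessary. We can show that any improvement must also find first misses faster.

**Proposition 5.2.** *Computing first misses for $r$ gates of a union circuit of size $N$ reduces in linear time to All-Marginals on a deterministic and decomposable circuit of size $O(N+r)$ with $n+O(\log r)$ variables. This holds for the max version, and for the sum version with relative error $1/2$.*

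*Proof.* Replace each input $\{x\}$ by the literal $x$, the empty set by true, and each union by a $\otimes$-gate. On top, place a decision tree over new variables $y_0,y_1,\dots$ that encode an index $i$ in binary. Its leaf $i$ is the gate for $A_i$ if $1\le i\le r$, and false otherwise.

Set $w(x)=1$ and $w(\neg x)=0$ for the old variables. Set $w(y_j)=16^{-2^j}$ and $w(\neg y_j)=1$. Then $Z_{\neg x}=\bigoplus_{i:\,x\notin A_i}16^{-i}$. This is zero if there is no miss, and otherwise lies between $16^{-f(x)}$ and $\frac{16}{15}16^{-f(x)}$. An estimate with relative error $1/2$ determines $f(x)$. ∎

Together with Theorem 4.4(a), this makes the max version equivalent to the first-miss problem, up to the cost of sorting.

## 6 Computing Logarithms of Marginals

Blocks were needed because different variables have different thresholds. A common threshold is much cheaper.

**Lemma 6.1.** *Given a list of $O(m)$ gates of a union circuit of size $O(m)$, we can find in time $O(m)$ all variables absent from at least one of them.*

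*Proof.* Discard the empty gates, answering immediately if a listed gate is empty. Place a token on the gate of each list entry, and pass the token counts to both children in topological order. Since unions are disjoint, a gate has exactly one path to an input $\{x\}$ for each of its elements $x$. So $x$ receives one token for each entry containing it, and no count exceeds the length of the list. ∎

**Theorem 6.2.** *On any decomposable circuit, the literals with $Z_\ell=0$ can be found deterministically in time $O(m)$. In particular, so can all literals implied by the circuit.*

*Proof.* Replace every positive weight by $1$ and use the max version, which does not change the set of zeros. All flows are now $0$ or $1$. Apply Lemma 6.1 to the certificates $C_e$ with $\varphi(e)=1$, and conclude by Theorem 4.4(a) and (1). With all weights equal to $1$, the circuit implies $\ell$ exactly when $Z_{\neg\ell}=0$. ∎

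A geometric sequence of thresholds recovers the approximate exponent of every missing mass, and (2) is affordable for the masses that are not tiny. This gives the following result, proved in Appendix C.

**Theorem 6.3.** *Consider a deterministic and decomposable circuit with weights between $2^{-\mathrm{poly}(m)}$ and $2^{\mathrm{poly}(m)}$. For $0<\varepsilon<1$, all the numbers $1+\log_2(1/\Pr(\ell))$ can be computed within a factor $1\pm\varepsilon$ using $\tilde O(m/\varepsilon)$ bit operations. Infinite values are identified exactly.*

## 7 On Branching Programs

In a branching program, the sets of Lemma 4.3 are paths in two forests. Centroid decomposition then gives a much smaller family of blocks.

**Theorem 7.1.** *On branching programs, both parts of Theorem 4.8 hold with running time $O(m\log^2m)$.*

*Proof.* By Lemma 4.7, it suffices to build a block decomposition of size $O(m\log m)$ within that time.

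Form one forest on the gates. Link each $\oplus$-gate to the child on its preferred edge. Label each $\otimes$-gate with the variable of a literal child, and link it to its other child. The literals are roots, labelled with their variables. The variables of $T(g)$ are the labels on the path from $g$ to its root.

Form a second forest on the internal gates. Link $g$ to the parent chosen for $S(g)$. If that parent is a $\otimes$-gate, its other child is a literal, and we label $g$ with the variable of that literal. The variables of $S(g)$ are again the labels on a root path.

Each set in our list is thus a disjoint union of the labels on two root paths, and no root path repeats a label. It remains to decompose root paths.

For a tree $K$ with top node $t$, choose a node $c$ whose removal leaves components of size at most $|K|/2$. Make one block from the labels on the path from $t$ to $c$, inclusive. Remove $c$ and recurse on the components. Each level of the recursion has total cost $O(m)$, and there are $O(\log m)$ levels.

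If the path from $t$ to a node $v$ avoids $c$, it starts at the top of one component and stays inside it. Otherwise, it consists of the new block followed by a possibly empty path from the top of one component. So each root path uses at most one block per level. ∎

The hard instances of Proposition 5.1 are branching programs. Under the Orthogonal Vectors hypothesis, computing all marginals accurately is therefore almost a factor $m$ faster on this class than identifying the gates that need smoothing.

## 8 Conclusion

We have shown that All-Marginals can be solved in truly subquadratic time without smoothness, structuredness or exact subtraction. A short list of widest certificates represents every missing mass with only $O(\log m)$ bits of cancellation. This yields time $O(m\sqrt n\log m)$ in general, and near-linear time for branching programs and for logarithms of marginals.

The results are theoretical, and the algorithms have not been implemented. They need nonnegative weights, and their choices depend on those weights, so they do not produce a reusable smooth circuit. The main question left open is whether first misses in a general union circuit can be found in near-linear time.

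## A Proof of Theorem 4.8

Only the rounding error in the sum version remains to be bounded. Put $\eta=2^{-p}$. Our choice of $p$ makes $m^3\eta$ at most a small constant. Tildes denote computed values, and untilded values refer to the exactly normalized weights.

**Backpropagation.** The upward pass computes the value $I(g)$ of each gate. The downward pass sets $J(\text{root})=1$ and computes $J(g)$ as a sum over the parents $u$ of $g$. A $\oplus$-parent contributes $J(u)$, and a $\otimes$-parent with other child $g'$ contributes $J(u)I(g')$. Then $\varphi(u,v)=J(u)I(v)$, and $D_\ell$ is the sum of $J$ over the leaves labelled $\ell$.

Expand one of these computed quantities into a sum over certificates. Each term equals the exact term times some factors $(1+\delta)^{\pm1}$ with $|\delta|\le\eta$. These factors arise as follows:

- Normalization contributes two for each leaf.
- Each gate of the certificate contributes at most its fan-in plus its fan-out plus one.
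- The final product or summation contributes at most $m$.

No gate occurs twice in a certificate, so each term has $O(m)$ factors. All terms are nonnegative. Hence every $\tilde\varphi(e)$ and $\tilde D_\ell$ has relative error $O(m\eta)$. In particular, $\sigma=\tilde\varphi$ satisfies the hypothesis of Theorem 4.4(b).

**Missing masses.** The list is sorted by $|\tilde a_i|$, and $f(x)$ is computed exactly for this order. Identity (4) holds for any order. If $f(x)=r+1$, both the true and the computed mass are zero. Otherwise, (3) gives, for all $i\ge f(x)$,

$$|\tilde a_i|\le|\tilde a_{f(x)}|\le\sqrt2\,|a_{f(x)}|\le3m\mu_x. \tag{5}$$

There are at most $4m$ terms in (4), so their computed absolute values add up to at most $12m^2\mu_x$. Replacing each $a_i$ by $\tilde a_i$ therefore changes (4) by $O(m^3\eta)\mu_x$.

The first sum in (4) is a suffix sum, accumulated from the end of the list. By Lemma 4.7, the second is also formed from its own terms only. Adding $k$ floating-point numbers in any order incurs error $O(k\eta)$ times the sum of their absolute values (Higham, 2002, Chapter 4). So evaluating (4) adds a further error of $O(m^3\eta)\mu_x$.

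**Outputs.** Equation (1) adds two nonnegative quantities, and undoing the normalization takes $O(n)$ further roundings. Each $Z_\ell$ therefore has relative error $O(m^3\eta)$. This is at most $2^{-b}$ for $p=b+3\log_2m+O(1)$. ∎

## B Proof of Proposition 5.1

We are given $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^d$ and must decide whether some $u_a$ is orthogonal to some $v_b$.

The *decision list* over variables $z_1,\dots,z_k$ with entries $h_1,\dots,h_k$ is the gate $L_1$ defined by

$$L_k=z_k\otimes h_k,\qquad L_i=(z_i\otimes h_i)\oplus(\neg z_i\otimes L_{i+1}).$$

For $B\subseteq[N]$, let $c(B)$ be the decision list over $z_0,\dots,z_N$ whose entry $b$ is the literal $x_b$ if $b\in B$, and the literal $x_0$ otherwise. Its variables are $z_0,\dots,z_N$, $x_0$, and the $x_b$ with $b\in B$. We build $c(\emptyset)$, $c([N])$, and $c(B_j)$ for each set $B_j=\{b:v_b[j]=1\}$.

Next, we build decision lists over $y_1,\dots,y_d$. For each $a$, entry $j$ of the list $h_a$ is $c(B_j)$ if $u_a[j]=1$, and $c(\emptyset)$ otherwise. Every entry of one further list $h$ is $c([N])$. With a new variable $t$, put

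$$g_a=(t\otimes h_a)\oplus(\neg t\otimes h).$$

The root is a decision list over $N$ fresh variables with entries $g_1,\dots,g_N$.

This is a deterministic branching program of size $O(Nd)$, and it can be built in that time. The gate $g_a$ is smooth exactly when $\bigcup_{j:\,u_a[j]=1}B_j=[N]$, that is, when $u_a$ is orthogonal to no $v_b$. ∎

## C Proof of Theorem 6.3

We may assume that $\varepsilon$ is below a small constant, and it suffices to obtain a factor $1\pm O(\varepsilon)$. Let $\lambda_x=\log_2(Z/\mu_x)\ge0$. A positive $\mu_x$ is at least the weight of one certificate, and $Z\le1$ after normalization. So $\lambda_x$ is either infinite or at most $\mathrm{poly}(m)$.

**Estimating $\lambda_x$.** Run steps 1 and 2 of Algorithm 1 at precision $O(\log m)$. Let $\beta_x=\max\{|\tilde a_i|:x\notin A_i\}$. By (3) and (5),

$$\beta_x/(3m)\le\mu_x\le3m\beta_x.$$

For $j=0,1,\dots,O(\varepsilon^{-1}\log m)$, put $\tau_j=\tilde Z\cdot2^{-\lceil(1+\varepsilon)^j\rceil}$. Apply Lemma 6.1 to the sets $A_i$ with $|\tilde a_i|\ge\tau_j$. This tells us, for every $x$, whether $\beta_x\ge\tau_j$.

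If no threshold is reached, then $\mu_x=0$. Otherwise, the least such $j$ gives an estimate $\lambda'_x=(1+\varepsilon)^j$ with

$$|\lambda'_x-\lambda_x|\le\varepsilon\lambda_x+O(\log m).$$

If $\lambda'_x\ge\varepsilon^{-1}\log m$, this error is $O(\varepsilon)\lambda_x$. For all remaining variables, $\lambda_x=O(\varepsilon^{-1}\log m)$, and we use (2). Each term of (2) is at most $Z$, so at precision $p$ its absolute error is $O(m2^{-p})Z$. One run with $p=O(\varepsilon^{-1}\log m)$ therefore gives all these masses with relative error $\varepsilon$.

In either case, we obtain $\tilde\lambda_x\ge0$ with $|\tilde\lambda_x-\lambda_x|\le\gamma(1+\lambda_x)$, where $\gamma=O(\varepsilon)$. With fast integer arithmetic, the total cost is $\tilde O(m/\varepsilon)$ bit operations.

**Passing to marginals.** For a literal $\ell$ of $x$, put $\alpha=w(\ell)D_\ell/Z\le1$. If $\mu_x=0$, then $\Pr(\ell)=\alpha$, which is computed accurately. Otherwise, by (1), the desired number is $G(\lambda_x)$, where

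$$G(t)=1-\log_2\big(\alpha+w(\ell)2^{-t}\big).$$

On $t\ge0$, the function $G$ is nonnegative, nondecreasing, concave and $1$-Lipschitz. Hence

$$(1-\gamma)G(\lambda_x)-\gamma\ \le\ G(\tilde\lambda_x)\ \le\ (1+\gamma)G(\lambda_x)+\gamma.$$

Relative errors of $O(\varepsilon)$ in $\alpha$ and $w(\ell)$ change $G$ by $O(\varepsilon)$. Since $G(\lambda_x)\ge1$, the total relative error is $O(\varepsilon)$. ∎
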